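\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\Var}{Var}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title{How far can quasi-Monte Carlo improve ABC?\\ The exact exponent of model-independent designs for bounded-rate Gillespie simulators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In ABC (approximate Bayesian computation), drawing the parameters by QMC (quasi-Monte Carlo) reduces the variance but leaves the convergence rate unchanged. We determine how much more can be gained by also choosing the random numbers fed to the simulator. The simulator is Gillespie's direct method for a jump process with boundedly many reactions and a total rate bounded above and below, observed at $J$ separated times in a fixed interval. The inputs of $M$ runs, and their non-negative weights, are chosen in advance, without knowing the rates or the observation times. If the guaranteed separation of these times is a small enough constant, the best worst-case mean squared error for the acceptance probability is $M^{-\alpha_J+o(1)}$, where
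\[
\alpha_J=\frac{4^J}{4^J-\binom{2J}{J}}=2,\ \frac85,\ \frac{16}{11},\ \dots
\]
An unbiased estimator attains this rate, although a run uses an unbounded number of variates. Equally weighted low-discrepancy sequences do not: their worst-case mean squared error is at least $M^{-1-o(1)}$, even for $J=1$.
\end{abstract}

\section{Introduction}

Approximate Bayesian computation (ABC), which goes back to \citet{Tavare}, replaces the likelihood by the probability that simulated data fall near the observed data. Estimating this probability accounts for most of its cost. \citet{BC} proposed to draw the parameter values from a quasi-Monte Carlo (QMC) or randomized QMC (RQMC) sequence. They kept ordinary random numbers inside the simulator, because it may be a black box that consumes a random number of them. Their estimators improve on Monte Carlo by a constant factor. One of their examples is a Lotka--Volterra model, simulated with the algorithm of \citet{Gillespie} and recorded at fifteen positive times.

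QMC has been applied to such jump processes mostly after changing the simulator. \citet{Hellander} uses uniformization, \citet{Beentjes} use tau-leaping, and \citet{Puchhammer} sort many tau-leaping paths at each step. For discontinuous integrands in fixed dimension, the general bound of \citet{HeWang} for scrambled nets tends to the Monte Carlo rate as the dimension grows. Preintegration \citep{Griewank} removes a discontinuity, but requires locating it.

In this paper we leave the simulator untouched and ask what the best choice of its inputs can achieve, when that choice does not depend on the rates or the observation times. For bounded rates, separated observation times and non-negative weights, we prove a lower bound and construct a design that matches it. The exponent $\alpha_J$ depends only on the number $J$ of observation times. The optimal designs are very unevenly spread, and we prove that evenly spread points cannot improve the Monte Carlo exponent at all.

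The closest lower bounds come from discrepancy theory. \citet{BT} found a mean squared error of order $M^{-8/5}$ for some planar convex bodies with corners. \citet{BM} proved the same lower bound for rectangles rotated within an interval; see also \citet{Beretti}. Our lower bound for $J=2$ is essentially this planar phenomenon, and the one for $J=1$ is elementary. \citet{BBM} treat bodies in $\R^d$ whose Fourier transform has two decay rates, and obtain the sharp exponent $1+(d+1)/(d^2+d-1)$ using anisotropic lattices. These lower bounds rest on the Cassels--Montgomery lemma \citep{Montgomery} and on Fourier estimates valid in every direction. Our problem has $J$ decay rates, and our test sets control only narrow cones of frequencies. We keep the positivity idea of that lemma, but use it in a descent through many scales. To our knowledge the exponents for $J\ge3$ are new, as is the construction in unbounded dimension.

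Section~\ref{sec:setting} describes the problem. Section~\ref{sec:lower} states the lower bounds. Section~\ref{sec:upper} gives the construction and its consequences for ABC. Section~\ref{sec:conclusion} discusses the scope of the results. All proofs are in the Appendix.

\section{ABC for jump processes}\label{sec:setting}

\subsection{Importance sampling with mixed sequences}

Let $p$ be the prior, $q$ a proposal, and $b(\theta)=\mathbb P_\theta(\delta(y,y^\star)\le\epsilon)$ the acceptance probability. The ABC posterior is $p\,b/Z_\epsilon$, with $Z_\epsilon=\int p\,b$. \citet{BC} draw $N$ parameters from $q$ by RQMC and run $M$ independent simulations at each. The part of the variance of $\hat Z$ that RQMC does not remove is
\[
\frac1N\int\frac{p(\theta)^2}{q(\theta)}\,\frac{b(\theta)\{1-b(\theta)\}}{M}\dd\theta .
\]
Our question is what may replace the factor $1/M$.

\subsection{Gillespie simulators}

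The direct method reads a \emph{stream} $\omega=(e_i,v_i)_{i\ge1}$, where $e_i=-\log(1-u_i)$ and $u_i,v_i\in[0,1)$. It starts from a fixed state. If the state after $i-1$ events has total rate $\lambda$, event $i$ occurs after a further time $e_i/\lambda$. To select the reaction, $[0,1)$ is cut into at most $R$ intervals, depending on the state, and the one containing $v_i$ is chosen. This produces a right-continuous path $(X_t)$.

Fix integers $J,R\ge1$, and positive numbers $\lambda_-<\lambda_+$, $T$ and $\Delta\le T/J$. Let $\cF$ be the class of all functions
\[
f(\omega)=g(X_{t_1},\dots,X_{t_J}),\qquad 0\le g\le1,
\]
such that every state has total rate in $[\lambda_-,\lambda_+]$, and
\[
t_0=0,\qquad t_j-t_{j-1}\ge\Delta,\qquad t_J\le T .
\]
Absorbing states are covered by giving them a reaction that changes nothing. The ABC acceptance indicator has this form for any summary statistic, distance and threshold. We write $b(f)$ for the mean of $f$ when the $u_i,v_i$ are independent and uniform.

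\subsection{Designs}

A \emph{design} of size $M$ is a random family of streams $\omega_m$ and weights $w_m\ge0$, $m=1,\dots,M$. It gives the estimator
\[
\hat L(f)=\sum_{m=1}^M w_mf(\omega_m).
\]
The law of the design may depend on $J,R,\lambda_\pm,\Delta,T$, but not on $f$. Monte Carlo, QMC, RQMC and mixed sequences are all designs, and so are their combinations with a fixed stratification or a fixed importance sampling of the stream. Designs may be biased.

\section{Limits of the improvement via (R)QMC}\label{sec:lower}

\subsection{A lower bound for all designs}

Define
\[
\alpha_J=\Big\{1-\prod_{j=1}^J\Big(1-\frac1{2j}\Big)\Big\}^{-1},\qquad
\beta_j=\frac{\alpha_J}{2j}\prod_{i=j+1}^J\Big(1-\frac1{2i}\Big).
\]
The first product equals $4^{-J}\binom{2J}J$. Telescoping gives
\begin{equation}\label{eq:beta}
\sum_{j=1}^J\beta_j=1,\qquad 2j\beta_j+\sum_{i>j}\beta_i=\alpha_J\quad(1\le j\le J),
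\end{equation}
and $\beta_j/\beta_{j+1}=1+1/(2j)>1$.

\begin{theorem}\label{th:lower}
There is $\Delta_0>0$, depending on $J,\lambda_\pm,T$, such that the following holds when $\Delta\le\Delta_0$. For every $\tau>0$ and all large enough $M$, every design of size $M$ satisfies
\[
\sup_{f\in\cF}\EE\{\hat L(f)-b(f)\}^2\ge M^{-\alpha_J-\tau}.
\]
The supremum may be restricted to indicators that depend on the first $2^{J-1}$ events of a pure birth process.
\end{theorem}

The interval $[\lambda_-,\lambda_+]$ may be arbitrarily short. Table~\ref{tab} lists some values. Stirling's formula gives $\alpha_J-1\sim(\pi J)^{-1/2}$, so the room for improvement shrinks as the observed series gets longer.

\begin{table}[h]
\centering
\begin{tabular}{ccccccc}
$J$&1&2&3&4&5&15\\\hline
$\alpha_J$&$2$&$8/5$&$16/11$&$128/93$&$256/193$&$\approx1.169$
\end{tabular}
\caption{Optimal exponent of the mean squared error. Monte Carlo has exponent $1$.}\label{tab}
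\end{table}

The proof counts pairs of nearby streams. Accuracy for one observation time forces the streams to cluster along lines. Accuracy for two forces them, at a coarser scale, to cluster along planes, and so on. An exponent above $\alpha_J$ would require more close pairs than there are pairs. A related principle, that a gap in the spectrum of a measure bounds its dimension from below, appears in \citet{RW}.

\subsection{Low-discrepancy sequences}

The obvious way to extend the method of \citet{BC} is to take the whole stream from an infinite-dimensional Sobol' or Halton sequence, scrambled or not. Such points do not cluster, and the first stage of the argument already excludes them.

\begin{proposition}\label{pr:ld}
Let $\Delta\le T/(4J)$. Consider designs with weights $1/M$ such that, for every $K$ and $\tau'>0$, the $M$ points $(u_1,\dots,u_K)$ have star discrepancy at most $C_{K,\tau'}M^{-1+\tau'}$ almost surely, with $C_{K,\tau'}$ non-random. Then, for every $\tau>0$ and all large enough $M$,
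\[
\sup_{f\in\cF}\EE\{\hat L(f)-b(f)\}^2\ge M^{-1-\tau}.
\]
\end{proposition}

\section{A design that attains the bound}\label{sec:upper}

\subsection{Deforming the clock}

We design the first $K=\lceil\log M/\sqrt{\log\log M}\,\rceil$ entries of each stream. For $e\in\R_+^K$, put $\gamma_i=e_1+\dots+e_i$ and $\gamma_0=0$. Let $\bar\gamma=2\lambda_+T$ and $\eta=\Delta/(16JT)$. For $z\in[-\eta,\eta]^J$, define
\[
P_i(z)=1+\sum_{l=1}^Jz_l\min(\gamma_{i-1}/\bar\gamma,1)^{l-1},\qquad
\Phi_z(e)=\big(e_iP_i(z)\big)_{i\le K},
\]
\[
\Lambda_e(z)=\prod_{i=1}^KP_i(z)\exp[-e_i\{P_i(z)-1\}].
\]
The map $\Phi_z$ stretches the waiting times by a polynomial in the elapsed clock. Since $P_i$ depends only on $e_1,\dots,e_{i-1}$, a triangular change of variables gives
\begin{equation}\label{eq:cov}
\EE[\Lambda_e(z)h(\Phi_z(e))]=\EE[h(e)]
\end{equation}
for independent standard exponentials $e_i$ and any $h\ge0$. Finally, let $\varpi$ be the probability density proportional to $(1-s^2/\eta^2)^\ell$ on $[-\eta,\eta]$, with $\ell=\lceil100\log M\rceil$. Set $\psi_e(z)=\Lambda_e(z)\prod_l\varpi(z_l)$ on the cube, and $\psi_e=0$ elsewhere.

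\subsection{Nested grids}

We need a way to \emph{thin} a weighted sample while preserving the averages of a finite-dimensional space $\cV$ of functions. We use the flight phase of the cube method \citep{DT}. While more than $\dim\cV+1$ weights are positive, choose a non-zero perturbation of these weights that annihilates $\cV$ and the constants. Move in that direction or its opposite until a weight vanishes, with probabilities that give the move mean zero. This preserves the expectation of each weight and leaves at most $\dim\cV+1$ points.

Let $n_j=\lceil M^{\beta_j}\rceil$ for $j\ge2$, and let $n_1$ be the least prime above $M^{\beta_1}$. Lemma~\ref{le:approx} provides a space $\cV$ of dimension $M^{o(1)}$, which does not depend on $f$.

\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
\textbf{Algorithm 1: nested grid design}
\begin{enumerate}
\item Draw $M^2$ independent exponential vectors $e\in\R_+^K$, with equal weights summing to one. Thin them with respect to $\cV$, and call the new weights $w_e$.
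\item For $j=J,\dots,2$, extend each node $(e,z_{j+1},\dots,z_J)$ by $n_j$ equally spaced values of $z_j\in[-\eta,\eta)$. Use an independent uniform shift for each node.
\item Extend each node by $n_1$ values of $(z_1,v)\in[-\eta,\eta)\times[0,1)^K$. Take them from the rank-one lattice that minimizes the sum in \eqref{eq:lattice}, with an independent uniform shift for each node.
\item For each resulting $(e,z,v)$, output a stream that begins with $(\Phi_z(e),v)$ and continues with ordinary random variates. Give it the weight $w_e\psi_e(z)\prod_j(2\eta/n_j)$.
\end{enumerate}
\end{minipage}}
\end{center}

\begin{theorem}\label{th:upper}
For every $\Delta\in(0,T/J]$, Algorithm 1 produces at most $M^{1+o(1)}$ streams, is unbiased for every $f\in\cF$, and satisfies
\[
\sup_{f\in\cF}\Var[\hat L(f)]\le M^{-\alpha_J+o(1)}.
\]
Hence, for every $\tau>0$, there are unbiased designs of size $M$ with worst-case variance $\OO(M^{-\alpha_J+\tau})$.
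\end{theorem}

The exponent arises as follows. Each integration in one of the $z_j$ gains one order of smoothness. Once $z_1,\dots,z_{j-1}$ are integrated out, a grid in $z_j$ has error of order $n_j^{-j}$. There are $n_{j+1}\cdots n_J$ independent grids at that level, so its variance is of order $n_j^{-2j}/(n_{j+1}\cdots n_J)$. Equations \eqref{eq:beta} make these $J$ terms equal.

\subsection{Consequences for ABC estimators}

Suppose that the acceptance indicator $f_\theta$ lies in $\cF$ for every $\theta$. Consider estimators
\begin{equation}\label{eq:abc}
\hat Z=\sum_{n=1}^{\bar N}w_nf_{\theta_n}(\omega_n),\qquad
\hat\phi=\hat Z^{-1}\sum_{n=1}^{\bar N}w_nf_{\theta_n}(\omega_n)\phi(\theta_n),
\end{equation}
with $\hat\phi=0$ if $\hat Z=0$. Here $\bar N$ is the total number of runs, $w_n\ge0$, and the joint law of the $(w_n,\theta_n,\omega_n)$ does not depend on $(f_\theta)$. This includes the importance sampler of \citet{BC} with fixed $q$ and $M$, for which $\bar N=NM$. Let $\Gamma$ map the uniform law on $[0,1]^d$ to $q$.

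\begin{corollary}\label{co:abc}
Let $\tau>0$.
\begin{enumerate}
\item[(a)] If $\Delta\le\Delta_0$ and $\bar N$ is large enough, every such $\hat Z$ has mean squared error at least $\bar N^{-\alpha_J-\tau}$ for some family $(f_\theta)$, which may be taken constant in $\theta$.
\item[(b)] Suppose that $p/q$ is bounded. There are estimators \eqref{eq:abc} such that $\hat Z$ is unbiased, and has variance $\OO(\bar N^{-\alpha_J+\tau})$ whenever $(pb/q)\circ\Gamma\in C^\infty([0,1]^d)$. If also $Z_\epsilon>0$ and $\phi\circ\Gamma\in C^\infty([0,1]^d)$, then $\hat\phi$ estimates the ABC posterior mean of $\phi$ with mean squared error $\OO(\bar N^{-\alpha_J+\tau})$.
\end{enumerate}
\end{corollary}

The Lotka--Volterra example has $J=15$ but unbounded rates. If its populations are capped, Theorem~\ref{th:upper} applies with exponent about $1.169$.

\section{Conclusion}\label{sec:conclusion}

For bounded-rate Gillespie simulators, the random length of a run does not prevent a polynomial improvement over mixed sequences. What limits a model-independent design is the number of observation times, and we have found this limit up to a factor $M^{o(1)}$.

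The lower bound is a worst-case statement about weighted averages with non-negative weights. It does not cover inputs tailored to the rates or to the exact observation times, adaptive inputs, non-linear estimators such as medians, or a rewritten simulator such as uniformization. Our $\Delta_0$ is not explicit. The upper bound counts simulator runs, and not the one-off cost of building the design. Its $M^{o(1)}$ factor is very large, and we make no claim about performance at practical sample sizes.

\section{Appendix}

\subsection{Counting close pairs of streams}\label{app:pairs}

Choose the unit of time, and $\eta_0\in(0,1/20]$, so that $[1-\eta_0,1+\eta_0]\subset[1/\lambda_+,1/\lambda_-]$. For the lower bounds, $K$ is a fixed integer, independent of $M$. Fix a realization of the design. Let $x_m\in\R_+^K$ hold the entries $e_1,\dots,e_K$ of stream $m$, and put
\[
\mu=\sum_mw_m\delta_{x_m},\qquad \nu=\mu-\mu_0,
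\]
where $\mu_0$ is the law of $K$ independent standard exponentials. In this subsection we assume that $\mu$ has mass at most $2$. Implied constants never depend on $M$, on $\mu$, or on the scales $\rho,\rho'$.

Let $\kappa=T/(3K)$. Fix a smooth non-zero $\chi_0:\R\to[0,1]$ supported in $\kappa[1-\eta_0,1+\eta_0]$. A \emph{block} is a set $B$ of consecutive indices in $\{1,\dots,K\}$. For each block we use the following objects.
\begin{itemize}
\item The cutoff $\chi_B(x)=\prod_{i\in B}\chi_0(x_i)$. We write $\chi$ for the cutoff of the full block.
\item The set $A_B$ of $a\in[1-\eta_0,1+\eta_0]^B$ with first entry $1$. It carries Lebesgue measure in the other entries, or unit mass if $|B|=1$.
\item The interval $I_B=|B|\kappa\,(3/4,5/4)$, and a smooth $W_B:\R\to[0,1]$ compactly supported in $I_B$ and equal to $1$ on $|B|\kappa\,[7/8,9/8]$.
\item The average $\bar W_B(x)$ of $W_B(a\cdot x)$ over $a\in A_B$.
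\end{itemize}
Then
\begin{equation}\label{eq:window}
W_B(a\cdot x)=\bar W_B(x)=1\qquad(x\in\operatorname{supp}\chi_B,\ a\in A_B).
\end{equation}

For a partition $\pi=(B_1,\dots,B_j)$ of $\{1,\dots,K\}$ into $j\le J$ successive blocks, define
\[
D_\pi(a,y)=\nu\Big\{x:\sum_{i\le l}a_{B_i}\cdot x_{B_i}\le\sum_{i\le l}y_i\ \text{ for all }l\le j\Big\},
\]
\[
\cE_\pi=\int_{\prod A_B}\int_{\prod I_B}D_\pi(a,y)^2\dd y\dd a .
\]
Consider a pure birth process started at $0$, whose first mean waiting times are $a_1,\dots,a_K$. Put $t_l=y_1+\dots+y_l\le T/2$. Then $D_\pi(a,y)=\hat L(f)-b(f)$ for $f=\prod_{l\le j}\ind\{X_{t_l}\ge\max B_l\}$. After adding $J-j$ unused observation times, we have $f\in\cF$ provided that
\begin{equation}\label{eq:adm}
\Delta\le\tfrac34\kappa\min_{B\in\pi}|B|\quad\text{and}\quad J\Delta\le T/2 .
\end{equation}

For $\xi\in\R^B$ with first entry $c(\xi)\ne0$, write $a(\xi)=\xi/c(\xi)$. In these coordinates,
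\[
\mathrm d m_B(\xi):=|c(\xi)|^{1-|B|}\dd\xi=\mathrm d c\dd a .
\]
Let $\mathcal C_B(\rho',\rho)$ be the set where $\rho'\le|c(\xi)|\le\rho$ and $a(\xi)\in[1-\eta_0/2,1+\eta_0/2]^B$. The first lemma shows that $\cE_\pi$ controls the local spectrum of $\mu$ on products of these cones.

\begin{lemma}\label{le:cone}
Let $\pi'\subset\pi$ be non-empty. For $\xi=(\xi_B)_{B\in\pi'}$ put
\[
F_\mu(\xi)=\int\prod_{B\in\pi'}\chi_B(x_B)\ee^{\ii\xi_B\cdot x_B}\prod_{B\in\pi\setminus\pi'}\bar W_B(x_B)\dd\mu(x).
\]
For every fixed $n$ and all $1\le\rho'\le\rho$,
\[
\int_{\prod_{\pi'}\mathcal C_B(\rho',\rho)}|F_\mu|^2\prod_{B\in\pi'}\mathrm d m_B\lesssim\rho^{2j}\cE_\pi+\rho^j\rho'^{-n}.
\]
\end{lemma}

\begin{proof}
The product measure $\mu_0$ has a smooth density on the support of each $\chi_B$, so $F_{\mu_0}=\OO(\rho'^{-n})$. The domain has measure $\OO(\rho^j)$. It therefore suffices to treat $F_\nu$.

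Take one block and $\xi\in\mathcal C_B(\rho',\rho)$, and let $c=c(\xi)$. For a small constant $c_0$, the condition $|h|\le c_0|c|$ implies $a(\xi+h)\in A_B$ and $|c|/2\le|c(\xi+h)|\le2|c|$. Write $\chi_B(x)=\int\hat\chi_B(h)\ee^{\ii h\cdot x}\dd h$. We claim that, uniformly in $x\in\R_+^B$,
\begin{equation}\label{eq:symbol}
\chi_B(x)=\int_{|h|\le c_0|c|}\hat\chi_B(h)\,W_B\big(a(\xi+h)\cdot x\big)\ee^{\ii h\cdot x}\dd h+\OO(|c|^{-n}).
\end{equation}
The left side and the integral vanish when $\sum x_i>T$, so we may assume that $x$ is bounded. By homogeneity, the $n$th derivatives of $h\mapsto W_B(a(\xi+h)\cdot x)$ are $\OO(|c|^{-n})$. Replace this function by its Taylor polynomial of degree $n-1$ at $0$, and then extend the integral to all $h$. Both steps cost $\OO(|c|^{-n})$, since $\hat\chi_B$ decays rapidly. The result is a linear combination of $\chi_B(x)$ and its derivatives, so it vanishes off $\operatorname{supp}\chi_B$. On that support the Taylor polynomial is $1$, by \eqref{eq:window}. This proves \eqref{eq:symbol}.

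Multiplying \eqref{eq:symbol} over $B\in\pi'$ gives $F_\nu(\xi)=\int\prod\hat\chi_B(h_B)\,U(\xi+h)\dd h+\OO(\rho'^{-n})$, with the same restrictions on $h$, where
\[
U(\zeta)=\int\prod_{B\in\pi'}W_B\big(a(\zeta_B)\cdot x_B\big)\ee^{\ii\zeta_B\cdot x_B}\prod_{B\in\pi\setminus\pi'}\bar W_B(x_B)\dd\nu(x).
\]
The densities of $m_B$ at $\xi_B$ and $\xi_B+h_B$ are comparable. By Cauchy--Schwarz and Fubini, it remains to prove that
\begin{equation}\label{eq:U}
\int_{\prod_{\pi'}A_B}\int_{|c|_\infty\le2\rho}\big|U\big((c_Ba_B)_{B\in\pi'}\big)\big|^2\dd c\dd a\lesssim\rho^{2j}\cE_\pi .
\end{equation}
For smooth $g$ compactly supported in $\prod I_B$, the fundamental theorem of calculus in the variables $t_l$ gives
\[
\int g\big((a_B\cdot x_B)_{B\in\pi}\big)\dd\nu(x)=\int D_\pi(a,y)\prod_{l=1}^j(\partial_{l+1}-\partial_l)g(y)\dd y,\qquad\partial_{j+1}:=0 .
\]
Take $g(y)=\prod_{B\in\pi}W_B(y_B)\ee^{\ii c_By_B}$, with $c_B=0$ for $B\notin\pi'$. Averaging the left side over the $a_B$ with $B\notin\pi'$ gives $U$. The right side is a sum of boundedly many terms. Each is a monomial in $c$ of degree at most $j$, times the Fourier transform of $D_\pi(a,\cdot)$ multiplied by a fixed bounded function supported in $\prod I_B$. Plancherel's identity in the $y_B$ with $B\in\pi'$, and Cauchy--Schwarz in the remaining variables, give \eqref{eq:U}.
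\end{proof}

Next we build a kernel with spectrum in the cone and a small negative part. From now on $|z|$ is the $\ell^1$ norm.

\begin{lemma}\label{le:kernel}
Let $\rho'\ge1$, and let $\rho/\rho'$ be large enough. There is a real function $G(z)=\int\ee^{\ii\xi\cdot z}\hat G(\xi)\dd m_B(\xi)$, with $0\le\hat G\lesssim1$ supported in $\mathcal C_B(\rho',\rho)$, such that:
\begin{enumerate}
\item[(i)] $G(z)\gtrsim\rho$ if $|z|\le1/\rho$;
\item[(ii)] the negative part satisfies $G^-\lesssim\rho'$;
\item[(iii)] for every fixed $n$, $|G(z)|\lesssim\sum_\sigma\sigma(1+\sigma|z|)^{-n}$, the sum being over $\sigma\in\{\rho',2\rho',4\rho',\dots\}$ with $\sigma\le\rho$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take three smooth functions. Let $\varphi_0\ge0$ be even, non-zero, supported in $[-1/2,1/2]$, and with non-negative Fourier transform. Let $\varphi_1$ be even, with $\ind_{[-1,1]}\le\varphi_1\le\ind_{[-2,2]}$. Let $\varphi_2$ be a probability density on $A_B$ supported in $[1-\eta_0/2,1+\eta_0/2]^B$. Put
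\[
G(z)=\int\varphi_2(a)\int\varphi_0(c/\rho)\{1-\varphi_1(c/\rho')\}\,\ee^{\ii c\,a\cdot z}\dd c\dd a .
\]
The term containing $\varphi_1$ is $\OO(\rho')$. The other term is non-negative, and is $\gtrsim\rho$ for $|z|\le1/\rho$, since then $|c\,a\cdot z|\le1$. This gives (i) and (ii). For (iii), use a smooth dyadic partition of unity in $|c|$. The piece of $\hat G\dd m_B$ at scale $\sigma$ has Lebesgue density $\sigma^{1-|B|}g_\sigma(\xi/\sigma)$, where the $g_\sigma$ have uniformly bounded supports and derivatives. Its Fourier transform is $\OO(\sigma(1+\sigma|z|)^{-n})$.
\end{proof}

Fix a large integer $r$, on which constants may depend, and put $L=M^{1/r^2}$. For an integer $s\ge0$ define
\[
k_{B,s}(x,x')=\begin{cases}
L^s\chi_B(x)\chi_B(x')\ind\{|x-x'|\le L^{-s}\},&s>r,\\
L^s\bar W_B(x)\bar W_B(x'),&s\le r.
\end{cases}
\]
By \eqref{eq:window}, the first expression is at most $k_{B,s}$ for every $s$. For a vector of scales $s=(s_B)_{B\in\pi}$, the normalized pair count is
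\[
Q(\pi,s)=\iint\prod_{B\in\pi}k_{B,s_B}(x_B,x'_B)\dd\mu(x)\dd\mu(x').
\]
The next lemma says that a large pair count persists at some slightly coarser scale.

\begin{lemma}\label{le:descent}
Suppose that $r<|s|_\infty\le2r^2$ and that $M$ is large. There is a vector of scales $s'$ with $s_B-r-1\le s'_B\le s_B$ for all $B$, and $\sum s'_B\le\sum s_B-r$, such that
\begin{equation}\label{eq:descent}
Q(\pi,s)\lesssim L^{2j}Q(\pi,s')+L^{jr+2j|s|_\infty}\cE_\pi+M^{-2}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\pi'=\{B:s_B>r\}$. For $B\in\pi'$, take $G_B$ from Lemma~\ref{le:kernel} with $\rho=L^{s_B}$ and $\rho'=L^{s_B-r}$. Consider
\[
Y=\iint\prod_{B\in\pi'}\chi_B(x_B)\chi_B(x'_B)G_B(x_B-x'_B)\prod_{B\in\pi\setminus\pi'}k_{B,s_B}(x_B,x'_B)\dd\mu\dd\mu .
\]
This equals $\int|F_\mu|^2\prod_{\pi'}\hat G_B\dd m_B$ times a factor of at most $L^{jr}$. Apply Lemma~\ref{le:cone} with $\rho'=L$, $\rho=L^{|s|_\infty}$ and $n$ large. We obtain
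\begin{equation}\label{eq:Y}
Y\lesssim L^{jr+2j|s|_\infty}\cE_\pi+M^{-2}.
\end{equation}

To bound $Y$ from below, write $N_u(z)=L^u\ind\{|z|\le L^{-u}\}$. A product can be negative only if one factor is. So (i) gives, for a constant $c_1>0$,
\begin{equation}\label{eq:prod}
\prod_{B\in\pi'}G_B\ge c_1\prod_{B\in\pi'}N_{s_B}-\sum_{B\in\pi'}G_B^-\prod_{B'\in\pi'\setminus\{B\}}|G_{B'}| .
\end{equation}
In (iii), group the terms with $L^{u+1}\le\sigma<L^{u+2}$. They sum to $\OO(L^{u+2})$, and each is at most $\sigma L^{-n}$ when $|z|>L^{-u}$. Together with (ii), this yields
\[
|G_B|\lesssim L^2\sum_{u=s_B-r-1}^{s_B-1}N_u+M^2L^{-n},\qquad
G_B^-\lesssim L\,N_{s_B-r-1}+M^2L^{-n}.
\]
Insert these bounds in \eqref{eq:prod}, take $n$ large, and integrate. The result is
\[
Y\ge c_1Q(\pi,s)-CL^{2j}\sum_{s'}Q(\pi,s')-CM^{-2}.
\]
The sum has boundedly many terms. In each of them $s_B-r-1\le s'_B\le s_B$ for all $B$, with equality on the left for at least one block. Take the largest term and use \eqref{eq:Y}.
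\end{proof}

\subsection{Proofs of the lower bounds}

\subsubsection{Proof of Theorem~\ref{th:lower}}

Take $K=2^{J-1}$. We first show that an accurate design puts mass on the support of $\chi$. For $\Delta_1>0$ let
\[
\cE_0=\int_{[1-\eta_0,1+\eta_0]^K}\int_{\Delta_1}^{T/2}\nu\{x:a\cdot x\le t\}^2\dd t\dd a .
\]

\begin{lemma}\label{le:mass}
There is $\Delta_1>0$ such that every positive measure $\mu$ on $\R_+^K$ with mass at most $2$ and $\cE_0\le\Delta_1$ satisfies $\int\chi\dd\mu\ge\frac12\int\chi\dd\mu_0$.
\end{lemma}

\begin{proof}
Otherwise there are counterexamples along a sequence $\Delta_1\to0$. Pass to a subsequence on which $\nu$ converges vaguely on the closed orthant, to $\nu_\infty$ say. Then $\int\chi\dd\nu_\infty<0$. Let $g$ be smooth on $\R$ and zero on $[T/2,\infty)$. Along the sequence,
\[
\int g(a\cdot x)\dd\nu=-\int_0^{T/2}g'(t)\,\nu\{a\cdot x\le t\}\dd t
\]
tends to zero in $L^1(\mathrm da)$. The function $g(a\cdot x)$ has compact support in the orthant. By dominated convergence and continuity, $\int g(a\cdot x)\dd\nu_\infty=0$ for all $a$ in the cube.

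Differentiate this identity repeatedly at $a=(1,\dots,1)$. Every such $g$ is a derivative, of any prescribed order, of another such function. It follows that the compactly supported measure $g(\sum x_i)\,\nu_\infty$ has all its moments equal to zero, and so vanishes. Hence $\nu_\infty=0$ on $\{\sum x_i<T/2\}$. This set contains $\operatorname{supp}\chi$, a contradiction.
\end{proof}

Set $\Delta_0=\min(\Delta_1,2^{-J-1}T)$. For $\Delta\le\Delta_0$, condition \eqref{eq:adm} holds for all $\pi$. Let
\[
\cE=\{\mu(\R_+^K)-1\}^2+\cE_0+\sum_\pi\cE_\pi,
\]
where $\pi$ runs over the partitions into at most $J$ blocks. This is the integral of $\{\hat L(f)-b(f)\}^2$ against a fixed finite measure on indicators of the kind described in the theorem; the first term corresponds to $f=1$. We show that, for $0<\tau<1$ and $M$ large, every realization satisfies $\cE>M^{-\alpha_J-\tau}$. The theorem follows by taking expectations, since $\tau$ is arbitrary.

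Suppose that $\cE\le M^{-\alpha_J-\tau}$. Then $\mu$ has mass at most $2$, and $\int\chi\dd\mu\gtrsim1$ by Lemma~\ref{le:mass}. Choose $r$ so large that
\[
11J^3/r<\tau/3,\qquad \beta_J>3/r,\qquad \beta_j-\beta_{j+1}>2/r\quad(j<J).
\]
Start from the one-block partition and $s=\lfloor r^2(\beta_1+\tau/3)\rfloor$. The diagonal terms of the pair count and Cauchy--Schwarz give
\begin{equation}\label{eq:diag}
Q(\pi,s)\ge L^s\sum_mw_m^2\chi(x_m)^2\gtrsim L^s/M .
\end{equation}

We now modify $(\pi,s)$ in $J$ stages. During stage $j$ the partition has $j$ blocks.
\begin{itemize}
\item \emph{Descent.} Replace $s$ by the vector $s'$ of Lemma~\ref{le:descent}, and repeat until $|s|_\infty\le r^2\beta_{j+1}$. In stage $J$, repeat until $|s|_\infty\le r$ and stop.
\item \emph{Splitting.} If $j<J$, halve a block of largest scale, and give that scale to both halves.
\end{itemize}
Halving is possible, because every block in stage $j$ has size a power of two that is at least $2^{J-j}$. A descent step lowers $|s|_\infty$ by at most $r+1$. So the block being split has scale $s_B\ge r^2\beta_{j+1}-r-1>r$. A pair that is close in a block is close in both halves. Splitting therefore multiplies $Q$ by at least
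\begin{equation}\label{eq:split}
L^{s_B}\ge M^{\beta_{j+1}}L^{-r-1}.
\end{equation}

We claim that each descent step multiplies $Q$ by at least $L^{-3J}$, and that throughout stage $j$
\begin{equation}\label{eq:inv}
Q(\pi,s)\ge M^{\tau/3-\sum_{i>j}\beta_i-10J^3/r}.
\end{equation}
We argue by induction on the steps. Each stage has at most $2Jr$ steps, since $\sum s_B\le2Jr^2$. The earlier steps have thus cost at most a factor $L^{6J^3r}$ in total. Combining this with \eqref{eq:diag}, \eqref{eq:split} and $\sum\beta_i=1$ gives \eqref{eq:inv} at the current position.

In stage $1$ we have $L^{|s|_\infty}\le M^{\beta_1+\tau/3}$, and in stage $j\ge2$ we have $L^{|s|_\infty}\le M^{\beta_j}$. In both cases \eqref{eq:beta} gives
\[
L^{jr+2j|s|_\infty}\cE_\pi\le M^{J/r-\tau/3-\sum_{i>j}\beta_i}.
\]
By \eqref{eq:inv}, this quantity and $M^{-2}$ are smaller than $Q(\pi,s)$ by a fixed power of $M$. So \eqref{eq:descent} yields $Q(\pi,s')\ge L^{-3J}Q(\pi,s)$ for large $M$, which completes the induction.

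At the end of stage $J$ all scales are at most $r$, so $Q\le4L^{Jr}=4M^{J/r}$. But \eqref{eq:inv} gives $Q\ge M^{\tau/3-10J^3/r}$. For large $M$ this contradicts the choice of $r$. \qed

\subsubsection{Proof of Proposition~\ref{pr:ld}}

Let $0<\tau<1$. Take $K\ge5/\tau$, the one-block partition $\pi$, and $r>40/\tau$. Condition \eqref{eq:adm} holds. As above, it suffices to rule out $\cE_\pi\le M^{-1-\tau}$ for large $M$.

The discrepancy bound gives $\int\chi\dd\mu\gtrsim1$, so \eqref{eq:diag} holds with $s=\lfloor r^2\tau/2\rfloor$. Apply Lemma~\ref{le:descent} until $s\le r^2\tau/4$. This takes at most $r$ steps and ends with $s\ge r^2\tau/5>r$. At each step the last two terms of \eqref{eq:descent} are $\OO(M^{1/r-1})$. By the same induction, each step costs at most $L^3$, and $Q\ge M^{\tau/2-1-4/r}$ throughout.

On the other hand, a cube of side $2L^{-s}$ has $\mu$-measure $\OO(L^{-Ks}+M^{-1+\tau/8})$, by the discrepancy bound. At the final scale this gives
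\[
Q\lesssim M^{\tau/4}\big(M^{-K\tau/5}+M^{-1+\tau/8}\big)\lesssim M^{3\tau/8-1}.
\]
Since $4/r<\tau/8$, this is a contradiction. \qed

\subsection{Proofs of the upper bounds}

\subsubsection{Proof of Theorem~\ref{th:upper}}

We return to the notation of Section~\ref{sec:upper}. Constants and $o(1)$ terms depend only on $J,R,\lambda_\pm,\Delta,T$. Our choice of $K$ ensures that $C^K=M^{o(1)}$ for every constant $C$, while $K!$ grows faster than any power of $M$.

Let $H(e)=\exp\{(K+\gamma_K)/8\}$, so that $\EE H^3=M^{o(1)}$. Thinning preserves expectations and $\sum w_e=1$. Hence, by Jensen's inequality,
\begin{equation}\label{eq:H}
\EE\Big(\sum_ew_eH(e)\Big)^k\le\EE\sum_ew_eH(e)^k=M^{o(1)}\qquad(k=1,2,3).
\end{equation}
For complex $z$ with all $|z_l|\le2\eta$, we have $|P_i(z)-1|\le1/8$, so $|\Lambda_e(z)|\le H(e)$. By Cauchy's estimates, $\psi_e\in C^J(\R^J)$ and its derivatives of order at most $J$ are bounded by $M^{o(1)}H(e)$.

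Every point of a uniformly shifted grid or lattice is uniform. Together with \eqref{eq:cov}, this shows that $\hat L(f)$ is unbiased for every bounded measurable $f$.

\paragraph{Reduction to elementary functions.}
Let $f_K$ be the output when the process is frozen after $K$ events. Then $|f-f_K|\le f_0:=\ind\{\gamma_K\le\lambda_+T\}$. The variable $Y=\hat L(f_0)$ has mean at most $(\lambda_+T)^K/K!$, and $Y\le M^{o(1)}\sum w_eH(e)$. By \eqref{eq:H}, $\EE Y^2\le(\EE Y\,\EE Y^3)^{1/2}=\OO(M^{-2})$. So it suffices to treat $f_K$.

Each sequence of $K$ reactions corresponds to a box $V\subset[0,1)^K$ of values of $v$. It determines the states and the mean waiting times $a_i\in[1/\lambda_+,1/\lambda_-]$. At least $k$ events occur by time $t$ exactly when $\sum_{i\le k}a_ie_i\le t$. Therefore $f_K$ is a linear combination, with coefficients in $[-1,1]$, of at most $R^K(2K+2)^J=M^{o(1)}$ functions
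\begin{equation}\label{eq:elem}
\ind\{v\in V\}\prod_{j=1}^J\ind\Big\{\sum_{i\le k_j}a_ie_i\le t_j\Big\},\qquad0\le k_j\le K .
\end{equation}
By Minkowski's inequality it suffices to bound the variance uniformly over these functions.

After the deformation $\Phi_z$, constraint $j$ becomes $S_j(z)\le t_j$, where $S_j(z)=\sum_{i\le k_j}a_ie_iP_i(z)$ is affine in $z$. Let $\Pi_e\subset\R^J$ be the polyhedron defined by these constraints. Call constraint $j$ \emph{active} if $|S_j(0)-t_j|\le\Delta/4$. On the cube $[-\eta,\eta]^J$ we have $|S_j(z)-S_j(0)|\le\Delta S_j(0)/(16T)$. So an inactive constraint is true on the whole cube or false on the whole cube. It keeps this truth value when $(a,t)$ is moved by a small enough constant in the supremum norm.

\paragraph{Smoothing.}
The active constraints are transversal, with constants that do not depend on $K$.

\begin{lemma}\label{le:det}
If $j_1<\dots<j_p$ are active, all derivatives $\partial S_{j_m}/\partial z_l$ lie in $[0,2T]$, and $\det(\partial S_{j_m}/\partial z_l)_{m,l\le p}\gtrsim1$.
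\end{lemma}

\begin{proof}
The derivatives lie between $0$ and $S_{j_m}(0)\le2T$. The numbers $0,S_{j_1}(0),\dots,S_{j_p}(0)$ increase by at least $\Delta/2$ at each step. So the blocks $B_m=(k_{j_{m-1}},k_{j_m}]$, with $k_{j_0}=0$, are non-empty and satisfy $\sum_{i\in B_m}e_i\ge2c_2$, where $c_2=\lambda_-\Delta/4$. Moreover $\gamma_{k_{j_p}}\le\bar\gamma$. Subtract successive rows and expand by multilinearity. Vandermonde's formula shows that the determinant equals
\[
\sum_{i_1\in B_1,\dots,i_p\in B_p}\ \prod_ma_{i_m}e_{i_m}\prod_{m<m'}\frac{\gamma_{i_{m'}-1}-\gamma_{i_m-1}}{\bar\gamma}.
\]
All terms are non-negative. Keep those with $\gamma_{i_m-1}\le\gamma_{k_{j_m}}-c_2$ for every $m$. In each block, the discarded indices form a final segment whose $e_i$ sum to less than $c_2$. The kept indices therefore have $\sum a_ie_i\ge c_2/\lambda_+$. Each difference in the last product is now at least $c_2$. So the determinant is at least $(c_2/\lambda_+)^p(c_2/\bar\gamma)^{p(p-1)/2}$.
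\end{proof}

\begin{lemma}\label{le:decay}
For $1\le j\le J$, any fixed $z_{j+1},\dots,z_J$, and $\xi\in\R$,
\[
\Big|\int\psi_e(z)\ind_{\Pi_e}(z)\,\ee^{\ii\xi z_j}\dd z_1\cdots\mathrm d z_j\Big|\le M^{o(1)}H(e)(1+|\xi|)^{-j}.
\]
\end{lemma}

\begin{proof}
We may assume that $|\xi|\ge1$ and that the inactive constraints are true. The active ones define a polyhedron in $\R^j$, which we may take to have non-empty interior. It has boundedly many faces. By Lemma~\ref{le:det}, a face $E$ of dimension $j-p\ge1$ lies on exactly $p$ of the constraint hyperplanes. By the same lemma it has a bounded tangent vector $u$ with $u_j=1$: set $u_l=0$ for $p<l<j$ and solve for $u_1,\dots,u_p$. For compactly supported $g\in C^1$, the divergence theorem in $E$ gives
\[
\ii\xi\int_Eg\,\ee^{\ii\xi z_j}=\sum_{E'}(u\cdot n_{E'})\int_{E'}g\,\ee^{\ii\xi z_j}-\int_E(\partial_ug)\,\ee^{\ii\xi z_j}.
\]
Here $E'$ runs over the facets of $E$, with outer unit normals $n_{E'}$. Each use of this identity lowers the dimension by at most one. Starting from the whole polyhedron and $g=\psi_e$, we can therefore use it $j$ times. This leaves $\xi^{-j}$ times boundedly many integrals of derivatives of $\psi_e$ of order at most $j$.
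\end{proof}

It remains to handle $F(e)=\int\psi_e\ind_{\Pi_e}\dd z$. We use its analytic dependence on the model, a device familiar from parametric approximation \citep{CD}.

\begin{lemma}\label{le:approx}
There is a space $\cV$ of measurable functions on $\R_+^K$, of dimension $M^{o(1)}$, with the following property. For every function \eqref{eq:elem}, some $F_0\in\cV$ satisfies $|F-F_0|\le H/M$ everywhere.
\end{lemma}

\begin{proof}
Let $h$ be a small constant. Cover the admissible parameters $\vartheta=(a,t)$ by $C^{K+J}$ supremum-norm balls of radius $h$ with admissible centres. Fix a centre $\vartheta^0=(a^0,t^0)$, the indices $k_j$, and $e$. Let $j_1,\dots,j_p$ be the constraints that are active at $\vartheta^0$. If one of the others is false, then $F(e)=0$ throughout the ball, and we set $\tilde F=0$.

Otherwise define an affine map $y\mapsto z(y,\vartheta)$ by
\[
S_{j_m}(z;a)-t_{j_m}=S_{j_m}(y;a^0)-t^0_{j_m}\quad(m\le p),\qquad z_l=y_l\quad(l>p).
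\]
The coefficients of $S_{j_m}$ change by at most $\bar\gamma|a-a^0|_\infty$. By Lemma~\ref{le:det}, for small $h$ this map is well defined and holomorphic in $\vartheta$ on the complex polydisc $|\vartheta-\vartheta^0|_\infty\le2h$. Its coefficients are within $\OO(h)$ of those of the identity. Let $\Omega=[-\eta/2,\eta/2]^J$. We can thus fix $h$, independently of $K$ and $e$, so that the image of $\Omega$ lies in $\{|z|_\infty\le\eta\}$, and contains $[-\eta/4,\eta/4]^J$ when $\vartheta$ is real.

Let $\tilde\psi_e$ be the entire function that agrees with $\psi_e$ on the cube, and put
\[
\tilde F(e,\vartheta)=\int_{\Omega\cap\Pi_e(\vartheta^0)}\tilde\psi_e\big(z(y,\vartheta)\big)\det(\partial_yz)\dd y .
\]
For real $\vartheta$ in the ball, this is the part of the integral $F(e)$ over the image of $\Omega$. The remaining part lies outside $[-\eta/4,\eta/4]^J$, so
\[
|F-\tilde F|\le M^{o(1)}(15/16)^\ell H(e)\le M^{-2}H(e).
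\]
On the polydisc, $\tilde F$ is holomorphic and bounded by $M^{o(1)}2^{J\ell}H(e)\le M^CH(e)$. Apply Cauchy's estimate on complex lines through $\vartheta^0$. It shows that the Taylor polynomial of total degree $D$ approximates $\tilde F$ on the ball within $2^{-D}M^CH(e)$. This is at most $M^{-2}H(e)$ for some $D=\OO(\log M)$.

Let $\cV$ be spanned by the Taylor coefficients, viewed as functions of $e$, for all centres and all $(k_j)$. Its dimension is at most $C^{K+J}(K+1)^J\binom{D+K+J}{K+J}$. This is $M^{o(1)}$, because $D=\OO(\log M)$ and $K=o(\log M)$.
\end{proof}

In particular, Algorithm 1 produces at most $(\dim\cV+1)\prod n_j=M^{1+o(1)}$ streams.

\paragraph{The variance.}
Fix a function \eqref{eq:elem}. Let $\hat L_j$ be the conditional expectation of $\hat L$ given step 1 and the grids for $z_J,\dots,z_j$. Thus $\hat L_1=\hat L$ and $\hat L_{J+1}=\operatorname{vol}(V)\sum w_eF(e)$. Martingale increments are orthogonal, so
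\[
\Var[\hat L]=\Var[\hat L_{J+1}]+\sum_{j=1}^J\EE(\hat L_j-\hat L_{j+1})^2 .
\]
The average of $F$ over the $M^2$ initial draws has variance at most $M^{-2}\EE H^2$. Thinning does not change the average of $F_0$. So it changes that of $F$ by at most $M^{-1}$ times the sum of the averages of $H$ before and after thinning. By \eqref{eq:H}, $\Var[\hat L_{J+1}]\le M^{-2+o(1)}$.

The variance of a uniformly shifted grid or lattice rule is the sum of the squared moduli of the Fourier coefficients of the integrand over the non-zero points of the dual lattice \citep{DKS}. For $j\ge2$, the integrand at a node is $z_j\mapsto\operatorname{vol}(V)\int\psi_e\ind_{\Pi_e}\dd z_1\cdots\mathrm dz_{j-1}$. By Lemma~\ref{le:decay}, the rule at that node has variance at most
\begin{equation}\label{eq:node}
M^{o(1)}H(e)^2n_j^{-2j}.
\end{equation}

For $j=1$, the integrand is $\psi_e\ind_{\Pi_e}\ind_V$, as a function of $(z_1,v)$. Its Fourier coefficient at $h\in\mathbb Z^{K+1}$ is at most $M^{o(1)}H(e)/\bar h$ in modulus, where $\bar h=\prod_i\max(1,|h_i|)$. We use the classical averaging argument for good lattices. Fix $\sigma\in(1,2]$, so that $\sum_h\bar h^{-\sigma}=C_\sigma^{K+1}$. For a uniformly random generator $g$ modulo $n_1$, a vector $h\notin n_1\mathbb Z^{K+1}$ satisfies $h\cdot g\equiv0$ with probability $1/n_1$. The non-zero multiples of $n_1$ contribute at most $C_\sigma^{K+1}/n_1$ to $\sum\bar h^{-\sigma}$. Since the $\ell^2$ norm is at most the $\ell^\sigma$ norm,
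\begin{equation}\label{eq:lattice}
\min_g\sum_{h\ne0,\ h\cdot g\equiv0\ (\mathrm{mod}\ n_1)}\bar h^{-2}\le\big(2C_\sigma^{K+1}/n_1\big)^{2/\sigma}.
\end{equation}
As $\sigma$ may be arbitrarily close to $1$, \eqref{eq:node} also holds for $j=1$.

For each $e$ there are $\prod_{i>j}n_i$ nodes at level $j$. Their errors are conditionally independent and centred, and each enters with the factor $w_e\prod_{i>j}(2\eta/n_i)$. Using $w_e^2\le w_e$, \eqref{eq:H} and \eqref{eq:beta}, we get
\[
\EE(\hat L_j-\hat L_{j+1})^2\le M^{o(1)}\,n_j^{-2j}\prod_{i>j}n_i^{-1}\le M^{-\alpha_J+o(1)}.
\]
Since $\alpha_J\le2$, the variance bound follows. For the last assertion of the theorem, run the algorithm with $\lfloor M^{1-\tau/4}\rfloor$ in place of $M$, where $\tau<1$, and add streams of weight zero. \qed

\subsubsection{Proof of Corollary~\ref{co:abc}}

If $f_\theta=f$ for all $\theta$, then $Z_\epsilon=b(f)$, and $\hat Z=\hat L(f)$ for a design of size $\bar N$. So (a) follows from Theorem~\ref{th:lower}.

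For (b), assume $\tau<1$. Draw $\bar N^2$ uniform points in $[0,1]^d$. Thin them with respect to the polynomials of degree at most $D$ in each variable, where $D$ is the largest integer with $(D+1)^d+1\le\bar N^{\tau/4}$. Call the resulting points and weights $(\mathbf u_n,c_n)$. By Jackson's theorem, a $C^\infty$ function on the cube is within $\OO(D^{-k})$ of such a polynomial, for every $k$. This rule is therefore unbiased, with variance $\OO(\bar N^{-2})$ on each $C^\infty$ function.

At each $\theta_n=\Gamma(\mathbf u_n)$, use an independent design from Theorem~\ref{th:upper} of size $M=\lfloor\bar N^{1-\tau/4}\rfloor$, and multiply its weights by $c_np(\theta_n)/q(\theta_n)$. The conditional mean of $\hat Z$ given the $(\mathbf u_n,c_n)$ is the rule above applied to $(pb/q)\circ\Gamma$. Since $\sum c_n^2\le1$, the conditional variance is $\OO(M^{-\alpha_J+\tau/2})=\OO(\bar N^{-\alpha_J+\tau})$. The same bounds hold for $\hat Z\hat\phi$ as an estimator of $\int pb\phi$. Finally,
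\[
Z_\epsilon\hat\phi-\int pb\phi=\hat\phi\,(Z_\epsilon-\hat Z)+\Big(\hat Z\hat\phi-\int pb\phi\Big),
\]
and $|\hat\phi|\le\sup|\phi\circ\Gamma|$. This gives the bound for $\hat\phi$. \qed

\end{document}
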